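# Second-Order Analysis for Manifold-Valued Constraints in Arbitrary Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems whose constraint mapping takes values in a closed subset of a Banach manifold. No corner structure, convexity or second-order regularity of this subset is assumed. We attach to every closed set an intrinsic subspace, which for a submanifold with corners is the tangent space of the corner, and use it to formulate the linear independence constraint qualification. Under this condition we obtain necessary and sufficient second-order conditions without a gap, based on one multiplier and an invariant Hessian. On Hilbert manifolds, quadratic growth is equivalent to the existence of a $C^2$ Lagrangian function with coercive Hessian. The results apply to all semialgebraic sets and to corners of infinite index.

**MSC.** 90C30, 90C46, 49J52, 49K27

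## 1 Introduction

Second-order optimality conditions are most informative when the necessary and the sufficient condition differ only in the strictness of an inequality. We seek such conditions for the problem

$$\text{Minimize } f(p),\ \text{ where } p\in\mathcal M,\qquad\text{subject to } g(p)\in\mathcal K. \tag{1.1}$$

Here $g\colon\mathcal M\to\mathcal N$ maps between manifolds and $\mathcal K\subset\mathcal N$.

Bergmann, Herzog, Ortiz López and Schiela [5] treat (1.1) in finite dimensions when $\mathcal K$ is a submanifold with corners. Their linear independence constraint qualification at a feasible point $p$, with $q=g(p)$, reads

$$\operatorname{image} g'(p)-\mathcal T^0_q\mathcal K=\mathcal T_q\mathcal N, \tag{LICQ}$$

where $\mathcal T_q^0\mathcal K$ is the tangent space of the corner through $q$. Under (LICQ), a local minimizer has a unique multiplier, and the Hessian of the Lagrangian is nonnegative on the critical cone. Strict positivity is sufficient for optimality. Both $\mathcal T^0_q\mathcal K$ and the Hessian are defined through charts in which $\mathcal K$ is a polyhedral cone. How to treat corners of infinite index is left open in [5].

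In this paper we show that no such charts are needed. We define $\mathcal T_q^0\mathcal K$ and the Hessian for every closed subset of a Banach manifold, and prove that (LICQ) still gives second-order conditions without a gap (Theorem 6.2). More generally, the theorem holds under metric subregularity and a calmness property of the multiplier.

For convex $\mathcal K$ in linear spaces, the established conditions without a gap rest on polyhedricity [8, 28], second-order regularity [7] or parabolic regularity [22]. For general closed sets in $\mathbb R^n$, the closest results are those of Gfrerer, Ye and Zhou [16] and of Benko, Gfrerer, Ye, Zhang and Zhou [2], summarized in [3, Prop. 2.14]. Their sufficient condition contains the second subderivative of the indicator function of $\mathcal K$; see also [4], and [9] for a related curvature functional. Their necessary condition contains a support function of the second-order tangent set. It is weaker, even under their nondegeneracy condition.

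We close this gap under (LICQ), and we show that nondegeneracy alone does not allow it to be closed. For convex $\mathcal K$, parts of our result overlap with chain rules for second-order epi-derivatives [18, 19], and we claim no priority for that overlap. Rank conditions for polyhedral constraints, as in [1], concern non-unique multipliers and are complementary to our results.

Our proof passes through an augmented Lagrangian, whose relation to second-order conditions is classical [24, 26]. The new step is an estimate which compares two values of the penalty parameter and requires neither convexity nor compactness.

Sections 2 and 3 introduce the setting and the constraint qualifications. Section 4 contains the first-order conditions, and Section 5 defines the Hessian. The main theorem is proved in Section 6, and its assumptions are examined in Section 7. Section 8 treats definable sets and corners of infinite index.

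We write $|\cdot|$ for all norms and $B_r$ for closed balls about the origin. Dual pairings and compositions with linear maps are written as $\mu w$ and $\mu A$. The constant $C$ may change from line to line.

## 2 Manifold-Valued Constraints

**Assumption 2.1.** $\mathcal M$ and $\mathcal N$ are $C^2$ Banach manifolds, $\dim\mathcal M\ge1$, the set $\mathcal K\subset\mathcal N$ is closed, and $f$, $g$ are of class $C^2$. The point $p$ is feasible and $q=g(p)$.

We fix norms on $X=\mathcal T_p\mathcal M$ and $Y=\mathcal T_q\mathcal N$ and put $A=g'(p)$. As in [5], a *retraction* $R_p$ is a local $C^2$ map from $X$ to $\mathcal M$ with $R_p(0)=p$ and $R_p'(0)=\mathrm{id}$. A *linearizing map* $S_q\colon\mathcal U\to Y$ is a $C^2$ map near $q$ with $S_q(q)=0$ and $S_q'(q)=\mathrm{id}$. After restriction, both are diffeomorphisms onto open sets. We do not require $S_q$ to be adapted to $\mathcal K$.

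Choose a ball $B_{r_0}\subset S_q(\mathcal U)$ and set

$$\mathbf f=f\circ R_p-f(p),\qquad \mathbf g=S_q\circ g\circ R_p,\qquad \mathbf K=S_q(\mathcal K\cap\mathcal U)\cap B_{r_0},\qquad \mathbf F=\mathbf g^{-1}(\mathbf K).$$

The set $\mathbf K$ is closed and bounded. We denote by $N(y)$ its Clarke normal cone at $y$. This is the polar of the cone of all $w$ with the following property: whenever $y_j\to y$ in $\mathbf K$ and $t_j\searrow0$, there are $w_j\to w$ with $y_j+t_jw_j\in\mathbf K$; see [10, Thm. 2.4.5].

**Definition 2.2.** $\mathcal T_q^0\mathcal K$ is the linear space of all $l\in Y$ for which there is a constant $C$ with

$$|\nu l|^2\le C\,\bigl(|y|^2+|\nu y|\bigr)\qquad\text{for all } y\in\mathbf K \text{ and }\nu\in N(y)\text{ with }|\nu|=1. \tag{2.1}$$

The inequality is automatic for $y$ bounded away from $0$, so the condition is local.

**Lemma 2.3.** $\mathcal T_q^0\mathcal K$ does not depend on $S_q$.

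*Proof.* The transition map $\Theta$ between two linearizing maps satisfies $\Theta(0)=0$ and $\Theta'(0)=\mathrm{id}$. It sends $y$ to $\tilde y=\Theta(y)$, and a normal $\nu$ at $y$ to the normal $\tilde\nu=\nu\,\Theta'(y)^{-1}$ at $\tilde y$. For small $y$ we have

$$|\tilde y-y|\le C|y|^2,\qquad|\tilde\nu-\nu|\le C|\nu||y|,\qquad|\tilde\nu\tilde y-\nu y|\le C|\nu||y|^2. \tag{2.2}$$

Hence (2.1) is preserved. ∎

The next result shows how to find elements of this space.

**Proposition 2.4.** We have $l\in\mathcal T_q^0\mathcal K$ in each of the following cases.

1. $l=V(q)$ for a locally Lipschitz vector field $V$ whose local flow leaves $\mathcal K$ invariant.
2. $l$ is the velocity at $q$ of a two-sided $C^2$ curve in $\mathcal K$, and $\nu(k-y)\le C|k-y|^2$ holds for all $k,y\in\mathbf K$ near $0$ and all unit $\nu\in N(y)$.

*Proof.* In the first case, the flow shows that $\pm V(y)$ are Clarke tangent vectors at $y$. Thus $\nu V(y)=0$ and $|\nu l|\le C|y|$.

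In the second case, insert the curve $k=\tau l+O(\tau^2)$ to obtain
$$\tau\,\nu l\le\nu y+C(\tau^2+|y|^2)$$
for small $\tau$ of either sign. Choose $|\tau|=(|y|^2+|\nu y|)^{1/2}$, or let $\tau\to0$ if $y=0$. ∎

The inequality in case 2 holds for convex sets and for sets of positive reach [15]. Case 1 covers sets that are invariant under a group action, such as matrices of bounded rank.

Suppose that $\mathbf K$ agrees near $0$ with a closed convex cone $P$. Case 1 gives $P\cap(-P)\subset\mathcal T_q^0\mathcal K$, and (2.1) with $y=0$ gives the reverse inclusion. For submanifolds with corners, Definition 2.2 therefore reproduces the space used in [5].

## 3 Constraint Qualifications

From now on, (LICQ) is understood with Definition 2.2. We also use two weaker properties.

**Definition 3.1.** The metric subregularity constraint qualification (MSCQ) holds if there is $\kappa$ such that $\operatorname{dist}(x,\mathbf F)\le\kappa\operatorname{dist}(\mathbf g(x),\mathbf K)$ for all $x$ near $0$.

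A *multiplier* is an element $\mu\in N(0)$ with $f'(p)+\mu A=0$. It is *calm* if for each $R>0$ there is $C$ such that

$$|\nu-\mu|^2\le C\bigl(|(\nu-\mu)A|^2+|y|^2+|\nu y|\bigr)\qquad\text{for all } y\in\mathbf K,\ \nu\in N(y),\ |\nu|\le R. \tag{3.1}$$

By (2.2), and since transition maps are locally bi-Lipschitz, these notions do not depend on $R_p$ or $S_q$. Taking $y=0$ shows that a calm multiplier is the only multiplier. Without the term $|\nu y|$, condition (3.1) is a form of the isolated calmness of the multiplier mapping; compare [23].

We use two standard tools. The first is Ekeland's principle [14]. Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space, and let $z_0$ and $\eta>0$ be given. Then there is $z$ which satisfies $\Phi(z)+\eta\,d(z,z_0)\le\Phi(z_0)$ and minimizes $\Phi+\eta\,d(\cdot,z)$.

The second tool is the following combination of Clarke's optimality condition, sum rule and chain rule [10, Secs. 2.3 and 2.4].

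**Lemma 3.2.** Let $\theta$ be locally Lipschitz on $X$, let $\pi$ be convex and continuous on $Y$, and let $\eta\ge0$. Suppose that $(x,y)$ locally minimizes
$$(x',y')\mapsto\theta(x')+\pi(\mathbf g(x')-y')+\eta(|x'-x|+|y'-y|)$$
over $X\times\mathbf K$. Then there are $\xi\in\partial\theta(x)$, $\nu\in\partial\pi(\mathbf g(x)-y)$ and $\hat\nu\in N(y)$ with $|\xi+\nu\mathbf g'(x)|\le\eta$ and $|\nu-\hat\nu|\le\eta$.

The next argument goes back to Ioffe [17].

**Lemma 3.3.** If $|\nu|\le C|\nu A|$ for all $y\in\mathbf K$ near $0$ and all $\nu\in N(y)$, then (MSCQ) holds.

*Proof.* Fix a small $\eta>0$, and let $x_0\in X$ and $y_0\in\mathbf K$ be sufficiently close to $0$. Apply Ekeland's principle to $|\mathbf g(x)-y|$ on the product of a small ball and $\mathbf K$. We obtain $(x,y)$ with
$$\eta(|x-x_0|+|y-y_0|)\le|\mathbf g(x_0)-y_0|.$$
If $\mathbf g(x)\ne y$, then Lemma 3.2 gives $|\nu|=1$ and
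$$1-\eta\le|\hat\nu|\le C|\hat\nu A|\le C\bigl(\eta+\eta|A|+|\mathbf g'(x)-A|\bigr).$$
This is false for small $\eta$ and $x$. Hence $x\in\mathbf F$ and $\operatorname{dist}(x_0,\mathbf F)\le|\mathbf g(x_0)-y_0|/\eta$. Now take the infimum over $y_0$. ∎

**Proposition 3.4.** If (LICQ) holds, then (MSCQ) holds and every multiplier is calm.

*Proof.* Write any $z\in Y$ as $z=Ax-l$ with $l\in\mathcal T_q^0\mathcal K$. For unit $\nu\in N(y)$, (2.1) gives
$$|\nu z|\le C_z\bigl(|\nu A|+|y|+|\nu y|^{1/2}\bigr).$$
The uniform boundedness principle yields $1\le C(|\nu A|+|y|+|y|^{1/2})$. For small $y$ this is the hypothesis of Lemma 3.3.

If $\mu$ is a multiplier, then $\mu l=0$ by (2.1) with $y=0$. For $\nu\in N(y)$ with $|\nu|\le R$ we thus have
$$|(\nu-\mu)z|\le C_{z,R}\bigl(|(\nu-\mu)A|+|y|+|\nu y|^{1/2}\bigr).$$
A second application of the uniform boundedness principle gives (3.1). ∎

**Proposition 3.5.** Let $\mathbf K$ be convex. The Zowe–Kurcyusz–Robinson condition $\operatorname{image}A-\mathbb R_+\mathbf K=Y$ implies the hypothesis of Lemma 3.3. If a multiplier $\mu$ satisfies the strict version $\operatorname{image}A-\mathbb R_+(\mathbf K\cap\ker\mu)=Y$, then $\mu$ is calm.

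*Proof.* Let $z=Ax-\tau k$ with $k\in\mathbf K$ and $\tau\ge0$. For $\nu\in N(y)$ we have $\nu k\le\nu y$, and so
$$-\nu z\le|x||\nu A|+\tau|\nu y|.$$
Applying this to $z$ and $-z$ and using uniform boundedness, we get $|\nu|\le C(|\nu A|+|\nu y|)$. The last term can be absorbed for small $y$.

If $\mu k=0$, the same argument applies to $\nu-\mu$ and gives $|\nu-\mu|\le C(|(\nu-\mu)A|+|\nu y|)$. This implies (3.1). ∎

## 4 First-Order Optimality Conditions

We measure optimality by the *growth modulus*

$$\gamma(p)=\liminf_{x\to0,\ x\in\mathbf F\setminus\{0\}}\frac{2\,\mathbf f(x)}{|x|^2}\in[-\infty,\infty],$$

which does not depend on the retraction. A local minimizer satisfies $\gamma(p)\ge0$. We speak of *quadratic growth* if $\gamma(p)>0$. In that case $p$ is a strict local minimizer.

**Proposition 4.1.** Suppose that (MSCQ) holds and that $c<\gamma(p)$ is real. Then there are $R_0,r>0$ such that

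$$\mathbf f(x)-\tfrac c2|x|^2+R_0|\mathbf g(x)-y|\ge0\qquad\text{for all } (x,y)\in B_r\times\mathbf K. \tag{4.1}$$

In particular, a multiplier exists whenever $\gamma(p)>-\infty$. Under (LICQ) it is unique.

*Proof.* For small $r$, the function $\theta=\mathbf f-\frac c2|\cdot|^2$ is nonnegative on $\mathbf F\cap B_{3r}$ and Lipschitz on $B_{3r}$, with constant $\ell$, say. On $B_r$ it follows that
$$\theta(x)\ge-\ell\operatorname{dist}(x,\mathbf F)\ge-\ell\kappa|\mathbf g(x)-y|.$$
This is (4.1). Lemma 3.2 at $(0,0)$ with $\eta=0$ provides a multiplier, because $\partial\theta(0)=\{f'(p)\}$. Uniqueness follows from Proposition 3.4. ∎

## 5 Lagrangian Functions

Let $\mu$ be a multiplier and $\mathbf L=\mathbf f+\mu\mathbf g$. Since $\mathbf L'(0)=0$, the bilinear form $\mathbf L''=\mathbf L''(0)$ does not depend on the retraction. It does depend on $S_q$. We compensate for this by the second subderivative of the indicator function of $\mathbf K$ [25, Ch. 13],

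$$Q_\mu(w)=\liminf_{t\searrow0,\ w'\to w,\ tw'\in\mathbf K}\frac{-2\mu w'}{t}.$$

Its value is $+\infty$ if $w$ does not belong to the tangent (contingent) cone $T_{\mathbf K}(0)$. We define the *Hessian of the Lagrangian* by

$$L''(p,\mu)[v]=\mathbf L''[v,v]+Q_\mu(Av),\qquad v\in X. \tag{5.1}$$

It equals $+\infty$ unless $Av\in T_{\mathbf K}(0)$ and $f'(p)v\le0$. The restriction to critical directions is thus built in.

**Proposition 5.1.** $L''(p,\mu)$ does not depend on $R_p$ or $S_q$.

*Proof.* Replacing $S_q$ by $\Theta\circ S_q$ adds $\mu\Theta''(0)[Av,Av]$ to $\mathbf L''[v,v]$. It also replaces $w'$ by
$$\Theta(tw')/t=w'+\tfrac t2\Theta''(0)[w,w]+o(t).$$
Hence it subtracts $\mu\Theta''(0)[w,w]$ from $Q_\mu(w)$. The two changes cancel for $w=Av$. ∎

There is also a formulation with ordinary second derivatives. Following [5], put $L(\cdot,h)=f+h\circ g$ for a $C^2$ function $h$ defined near $q$.

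**Definition 5.2.** The function $h$ is *supporting* if $h\le h(q)$ on $\mathcal K$ near $q$ and $L'(p,h)=0$.

For supporting $h$, stationarity makes $L''(p,h)$ a well-defined bilinear form on $X$.

## 6 Second-Order Optimality Conditions

The analysis rests on the inequality

$$\mathbf L''[v,v]-2\mu w+\rho\,|w-Av|^2\ \ge\ c\,|v|^2\qquad\text{for all } v\in B_r,\ w\in\mathbf K. \tag{6.1}$$

Here $w$ ranges over $\mathbf K$ independently of $v$, so the constraint mapping no longer has to be inverted.

**Proposition 6.1.** Suppose that (MSCQ) holds and that $\mu$ is a calm multiplier. For every real $c<\gamma(p)$ there are $\rho,r>0$ such that (6.1) holds.

*Proof.* We show that an augmented Lagrangian is nonnegative for all small penalty parameters $s$. If its infimum were negative, halving $s$ could improve it only by a factor $1-O(s)$, whereas the infimum tends to zero with $s$.

*Step 1: the augmented Lagrangian.* Choose $c<c_1<c_2<\gamma(p)$ and put $\varepsilon=(c_2-c_1)/2$. Throughout, we abbreviate $b=\mathbf g(x)-y$. By (4.1) for $c_2$, there are $R>0$ and $r_1\le1$ such that

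$$\mathbf f(x)-\tfrac{c_1}2|x|^2+\mu b\ge\varepsilon|x|^2-R|b|\qquad\text{on } B_{r_1}\times\mathbf K. \tag{6.2}$$

We may assume that $\mathbf f''$ and $\mathbf g''$ are bounded on $B_{r_1}$. With a constant $\beta>0$ to be fixed in Step 2, define

$$\Phi_s(x,y)=\mathbf f(x)-\tfrac{c_1}2|x|^2+\beta s|x|^2+\mu b+\frac{|b|^2}{2s},\qquad m(s)=\inf_{B_{r_1}\times\mathbf K}\Phi_s .$$

We only consider $s\in(0,1]$ with $\beta s\le1/2$ and $R^2s<2\varepsilon r_1^2$. From (6.2) and $\Phi_s(0,0)=0$ we obtain

$$-R^2s/2\le m(s)\le0. \tag{6.3}$$

Moreover, $\Phi_s(x,y)<0$ implies $|b|\le2Rs$ and $\varepsilon|x|^2\le R^2s/2$. In particular, such an $x$ is interior to $B_{r_1}$.

*Step 2: an estimate at almost minimizers.* Suppose that $m(s)<0$, and let $0<\eta<\min\{1,|m(s)|\}$. Ekeland's principle gives $(x,y)$ with $\Phi_s(x,y)\le m(s)+\eta<0$, at which Lemma 3.2 applies with $\pi(b)=\mu b+|b|^2/(2s)$.

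Put $D=|b|/s\le2R$. Every $\nu\in\partial\pi(b)$ satisfies $|\nu-\mu|=D$ and $(\nu-\mu)b=sD^2$. We obtain such a $\nu$, together with $\hat\nu\in N(y)$, for which

$$|\mathbf f'(x)+\nu\mathbf g'(x)|\le C|x|+\eta,\qquad|\nu-\hat\nu|\le\eta. \tag{6.4}$$

All constants in this step are independent of $\beta$, $s$ and $\eta$. Since $\mathbf f'(0)+\mu A=0$, we infer

$$|(\hat\nu-\mu)A|\le C(|x|+\eta),\qquad |y|\le C|x|+sD. \tag{6.5}$$

To estimate $\nu y$, expand about $x$ and use (6.4):
$$\mathbf f(x)+\nu\mathbf g(x)=\bigl(\mathbf f'(x)+\nu\mathbf g'(x)\bigr)x+O(|x|^2)=O(|x|^2+\eta).$$
On the other hand,
$$\Phi_s(x,y)=\mathbf f(x)+\nu b-\tfrac12sD^2+O(|x|^2).$$
Since $\nu y=\nu\mathbf g(x)-\nu b$, these two relations give
$$\nu y=-\Phi_s(x,y)-\tfrac12sD^2+O(|x|^2+\eta).$$
Using $|\Phi_s(x,y)|\le|m(s)|$, we conclude

$$|\hat\nu y|\le|m(s)|+\tfrac12sD^2+C(|x|^2+\eta). \tag{6.6}$$

Now apply (3.1) to $\hat\nu$, whose norm is at most $|\mu|+2R+1$. Together with (6.5), (6.6) and $D\le|\hat\nu-\mu|+\eta$, it yields
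$$D^2\le C_1\bigl(|x|^2+|m(s)|+\eta+sD^2\bigr)$$
with $C_1$ independent of $\beta$, $s$ and $\eta$. We fix $\beta=2C_1$. Then $C_1s\le1/4$, and therefore

$$D^2\le\beta\bigl(|x|^2+|m(s)|+\eta\bigr). \tag{6.7}$$

*Step 3: halving the parameter.* By (6.7),
$$m(s/2)\le\Phi_{s/2}(x,y)=\Phi_s(x,y)+\tfrac s2\bigl(D^2-\beta|x|^2\bigr)\le m(s)+\eta+\tfrac{\beta s}2\bigl(|m(s)|+\eta\bigr).$$
Letting $\eta\to0$ gives $m(s/2)\le(1-\beta s/2)\,m(s)<0$. The argument can be repeated with $s/2$, so that for all $j$
$$m(2^{-j}s)\le m(s)\prod_{i=1}^j(1-2^{-i}\beta s)\le(1-\beta s)\,m(s)\le\tfrac12m(s).$$
This contradicts (6.3) as $j\to\infty$. Hence $m(s)=0$ for all admissible $s$.

*Step 4: expansion.* Fix an admissible $s$ with $2\beta s<c_1-c$. The inequality $\Phi_s\ge0$ reads
$$2\mathbf L(x)-2\mu y+|b|^2/s\ge(c_1-2\beta s)|x|^2 .$$
Insert $2\mathbf L(x)=\mathbf L''[x,x]+o(|x|^2)$ and $|b|^2\le2|y-Ax|^2+C|x|^4$. This gives (6.1) with $\rho=2/s$ and sufficiently small $r$. ∎

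We can now state the main result.

**Theorem 6.2.** Let $\mathcal K$ be an arbitrary closed set, and suppose that (LICQ) holds at $p$. If $p$ is a local minimizer, then there is exactly one multiplier. Whenever $\mu$ is a multiplier, the following statements hold.

**(a)** If $p$ is a local minimizer, then $\mu w\le C|w|^2$ on $\mathbf K$, so that $\mu\in T_{\mathbf K}(0)^\circ$. Moreover,
$$L''(p,\mu)[v]\ge0\qquad\text{for all } v\in\mathcal T_p\mathcal M.$$

**(b)** $\gamma(p)$ is the supremum of all $c$ for which (6.1) holds with some $\rho,r>0$. In particular, quadratic growth is equivalent to (6.1) for some $c>0$.

**(c)** If $\mathcal M$ is finite-dimensional, then
$$\gamma(p)=\min_{|v|=1}L''(p,\mu)[v].$$
In particular, quadratic growth holds if and only if $L''(p,\mu)[v]>0$ for all $v\ne0$.

**(d)** If $X$ and $Y$ are Hilbert spaces, then
$$\gamma(p)=\sup_{h\text{ supporting}}\ \inf_{|v|=1}L''(p,h)[v,v].$$
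In particular, quadratic growth holds if and only if $L''(p,h)$ is coercive on all of $\mathcal T_p\mathcal M$ for some supporting function $h$.

Statements (a)–(d) remain true if (LICQ) is replaced by (MSCQ) and calmness of $\mu$.

*Proof.* Existence and uniqueness were shown in Proposition 4.1. By Proposition 3.4, it suffices to prove (a)–(d) under the weaker assumptions.

(a) Let $c<\gamma(p)$. Taking $v=0$ in (6.1) gives $2\mu w\le\rho|w|^2$. Next insert $(tv,tw')$ into (6.1), divide by $t^2$, and let $t\searrow0$ and $w'\to Av$. We obtain

$$L''(p,\mu)[v]\ge c|v|^2\qquad\text{for all } v\in X \text{ and all real } c<\gamma(p). \tag{6.8}$$

At a local minimizer, we may let $c\nearrow0$.

(b) Proposition 6.1 shows that the supremum is at least $\gamma(p)$. Conversely, for $x\in\mathbf F$ and $w=\mathbf g(x)$ we have

$$2\mathbf f(x)=\mathbf L''[x,x]-2\mu w+o(|x|^2),\qquad |w-Ax|=O(|x|^2). \tag{6.9}$$

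Hence (6.1) implies $\gamma(p)\ge c$.

(c) By (6.8), $L''(p,\mu)[v]\ge\gamma(p)$ for all unit vectors $v$. If $\gamma(p)<\infty$, choose $x_j\to0$ in $\mathbf F\setminus\{0\}$ which realize the lower limit $\gamma(p)$. Put $t_j=|x_j|$ and pass to a subsequence with $x_j/t_j\to v$. Then $\mathbf g(x_j)/t_j\to Av$, and (6.9) gives $L''(p,\mu)[v]\le\gamma(p)$.

(d) Let $h$ be supporting. For $x\in\mathbf F$ near $0$ we have
$$\mathbf f(x)\ge L(R_p(x),h)-L(p,h)=\tfrac12L''(p,h)[x,x]+o(|x|^2).$$
So the supremum is at most $\gamma(p)$.

For the converse, let $c<c'<\gamma(p)$ and choose $\rho,r$ such that (6.1) holds for $c'$. Taking $w=0$ and using homogeneity, we find $\mathbf L''[v,v]+\rho|Av|^2\ge c'|v|^2$ on $X$. Hence the quadratic problem
$$H(w)=\min_{v\in X}\bigl\{\mathbf L''[v,v]-c|v|^2+\rho|w-Av|^2\bigr\}$$
is strongly convex. Its solution depends linearly and continuously on $w$, so $H$ is a bounded quadratic form on $Y$.

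For small $w\in\mathbf K$ the solution lies in $B_r$, and (6.1) gives $H(w)\ge2\mu w$. Consequently, $h=(\mu-\frac12H)\circ S_q$ is supporting. Finally, the definition of $H$ gives $H(Av)\le\mathbf L''[v,v]-c|v|^2$, and thus
$$L''(p,h)[v,v]=\mathbf L''[v,v]-H(Av)\ge c|v|^2 .\qquad ∎$$

**Remark 6.3.** The lower bounds for $\gamma(p)$ in (b)–(d) are the sufficient conditions. As usual, their proofs use no constraint qualification. The content of the theorem is that they are also necessary.

Part (d) is related to the theorem on sums for viscosity solutions [11]. That theorem produces limits of second-order jets at nearby points, whereas (d) provides a supporting function at $q$ itself.

## 7 Sharpness of the Results

We first give a problem for which second-order tangent sets carry no information.

**Example 7.1.** Let $f(x)=x_3-\alpha x_1^2$ and $g(x)=(x_1,x_2,x_3,2x_1)$ on $\mathbb R^3$, let $p=0$, and let
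$$\mathcal K=\bigl\{y\in\mathbb R^4 : y_2\ge|y_1|^{3/2},\ y_3\ge\max\{y_1^2,y_4^2\}+|y_2|^{3/2}\bigr\}.$$
This convex set contains the curve $(0,0,\tau^2,\tau)$, so (LICQ) holds by Proposition 2.4. The multiplier is $\mu=(0,0,-1,0)$, and the critical directions are those with $v_2\ge0$ and $v_3=0$.

For no critical $v\ne0$ does $\mathcal K$ contain points $tAv+O(t^2)$ with $t\searrow0$. The corresponding second-order tangent sets are therefore empty, and necessary conditions based on them exclude no value of $\alpha$. By contrast, (5.1) gives
$$L''(0,\mu)[v]=(8-2\alpha)v_1^2\qquad\text{if } v_2=v_3=0,$$
and $+\infty$ otherwise. Theorem 6.2 yields quadratic growth for $\alpha<4$ and excludes optimality for $\alpha>4$.

The exponent in Definition 2.2 cannot be lowered, even for convex sets with $C^1$ boundary.

**Example 7.2.** For $1<a<2$, let $\mathcal K\subset\mathbb R^3$ be the epigraph of the convex $C^1$ function
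$$\varphi(y_1,y_2)=\max\{|y_1|^a-y_2,\,0\}^{2/a}.$$
Unit normals at $y$ near $0$ satisfy $|\nu l|\le C|y|^{2/a-1}$ for each $l\in\mathbb R^2\times\{0\}$. The exponent tends to $1$ as $a\searrow1$.

Take $g(x)=(x_1,0,x_2)$ and $f(x)=x_2-x_1^2/2$. Then $\operatorname{image}A+(\mathbb R^2\times\{0\})=\mathbb R^3$, and the nondegeneracy conditions of [8] and [16] hold at $0$. The feasible set is $\{x_2\ge x_1^2\}$, so quadratic growth holds, with the unique multiplier $\mu=(0,0,-1)$.

However, $(t,t^a,0)\in\mathcal K$ for $t>0$, which gives $Q_\mu((1,0,0))=0$. Hence $L''(0,\mu)[(1,0)]=-1$, and the conclusion of Theorem 6.2(a) fails.

For convex sets, calmness is exactly the condition under which the necessary condition persists when constrained parameters are added. Consider the problems

$$\text{Minimize } F(x,u)\qquad\text{subject to } (G(x,u),u)\in\mathbf K\times\Gamma. \tag{7.1}$$

Here $\Gamma$ is a closed subset of a Banach space with $0\in\Gamma$. The $C^2$ maps $F$ and $G$ satisfy $G(0)=0$, $\partial_xG(0)=A$ and $F'(0)+\mu G'(0)=0$, so that $(\mu,0)$ is a multiplier at the origin.

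**Proposition 7.3.** Let $X$ be a Hilbert space and $\mathbf K$ be convex with $\operatorname{image}A-\mathbb R_+\mathbf K=Y$. A multiplier $\mu$ is calm if and only if, in every problem (7.1) with a local minimizer at the origin, the Hessian belonging to $(\mu,0)$ is nonnegative.

*Proof.* For $\nu\in N(y)$ with $|\nu|\le R$, write $D=|\nu-\mu|$ and $e=|(\nu-\mu)A|$.

Suppose that $\mu$ is calm. Convexity gives $0\le\nu y\le D|y|$, so (3.1) implies $D\le C(e+|y|)$. Normals to $\mathbf K\times\Gamma$ are pairs $(\nu,\nu_\Gamma)$. Composition with the derivative of the constraint in (7.1) maps such a pair to
$$\bigl(\nu A,\ \nu\,\partial_uG(0)+\nu_\Gamma\bigr).$$
By this triangular structure, $(\mu,0)$ is calm, and the hypothesis of Lemma 3.3 carries over from Proposition 3.5. Theorem 6.2(a) applies.

Now suppose that $\mu$ is not calm, and define
$$W(b)=\inf\{|x|^2-\mu(Ax+b) : Ax+b\in\mathbf K\}\in[0,\infty].$$
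From $\nu(Ax+b)\le\nu y$ and $e|x|\le|x|^2+e^2/4$ we get
$$(\nu-\mu)b\le\nu y+W(b)+e^2/4 .$$
If $W(b)\le C|b|^2$ held for small $b$, then the supremum over $|b|=\tau D$, with $\tau>0$ small and fixed, would give (3.1). Hence there are $0\ne b_j\to0$ with $W(b_j)/|b_j|^2\to\infty$.

Put $t_j=\min\{W(b_j),|b_j|\}^{1/2}$, so that $t_j\to0$ and $b_j/t_j\to0$. In (7.1), take $u=(t,b)\in\mathbb R\times Y$ and
$$\Gamma=\{0\}\cup\{(t_j,b_j) : j\in\mathbb N\},\qquad G=Ax+b,\qquad F=|x|^2-\mu(Ax+b)-t^2/2 .$$
Then $F\ge0$ on the feasible set, so the origin is a minimizer. In the direction $(x,t,b)=(0,1,0)$, the first term of (5.1) equals $-1$. The points $(0,t_j,b_j)\in\mathbf K\times\Gamma$ show that the second term is at most $0$. ∎

## 8 Application to Definable Sets and to Corners of Infinite Index

Let $\mathcal K\subset\mathbb R^n$ be closed and definable in an o-minimal structure, for instance semialgebraic. For each $k\ge2$, it has a *Verdier stratification* of class $C^k$ [20, 27]. This is a partition into finitely many $C^k$ submanifolds with the following property. If a stratum $\Sigma$ meets the closure of a stratum $\Sigma'$, then it is contained in that closure, and locally about each point of $\Sigma$

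$$\operatorname{dist}(l,\mathcal T_y\Sigma')\le C|l||y-z|\qquad\text{for } z\in\Sigma,\ y\in\Sigma',\ l\in\mathcal T_z\Sigma. \tag{8.1}$$

For $\Sigma'=\Sigma$, (8.1) holds by smoothness. Estimates of this kind were used in the study of subgradient methods in [12].

**Corollary 8.1.** If $\Sigma$ is the stratum through $q$, then $\mathcal T_q\Sigma\subset\mathcal T_q^0\mathcal K$. Thus Theorem 6.2 applies whenever $g$ is transversal to $\Sigma$ at $p$.

Suppose, in addition, that $\mathcal M$ is finite-dimensional and second countable, and that $\mathcal M$ and $g$ are of class $C^\infty$. Then for almost every $b\in\mathbb R^n$, the constraint $g(\cdot)+b\in\mathcal K$ satisfies (LICQ) at all feasible points.

*Proof.* We first recall the projection formula of [6]. A Fréchet normal to $\mathcal K$ annihilates the tangent space of the stratum through its base point. By (8.1), the same is true for limits of Fréchet normals. It is then true for their closed convex hull, which is the Clarke normal cone [25, Ch. 6].

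Every $y\in\mathcal K$ near $q$ lies in a stratum $\Sigma'$ whose closure contains $q$. For $l\in\mathcal T_q\Sigma$ and a unit normal $\nu$ at $y$, we thus get
$$|\nu l|\le\operatorname{dist}(l,\mathcal T_y\Sigma')\le C|l||y-q|.$$
This implies (2.1).

For the last assertion, take $k>\dim\mathcal M$ and apply Sard's theorem to the maps $(z,p')\mapsto z-g(p')$ on $\Sigma\times\mathcal M$, for each stratum $\Sigma$. At a common regular value $b$, the map $g+b$ is transversal to all strata. ∎

The exceptional set does not depend on $f$. The second-order conditions therefore hold simultaneously for all $C^2$ objectives, including those with degenerate minimizers. By comparison, the generic results in [13] perturb the objective as well.

We now turn to the question raised in [5].

**Definition 8.2.** $\mathcal K$ has a *generalized corner* at $q$ if, for some linearizing map, $\mathbf K$ agrees near $0$ with
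$$P=\{y\in Y : E_1y\le z,\ E_2y=0\}.$$
Here $E=(E_1,E_2)\colon Y\to Z_1\times Z_2$ is bounded, linear and surjective, $Z_1$ is a Banach lattice, $Z_2$ is a Banach space, and $z\ge0$.

The corners of [5] correspond to $Z_1=\mathbb R^\ell$ and $z=0$. Allowing $z\ne0$ ensures that nearby points of $\mathcal K$ are generalized corners too. This freedom is unavoidable.

**Proposition 8.3.** Suppose that $z=0$ and $\dim Z_1=\infty$. Then arbitrarily close to $q$ there are points of $\mathcal K$ at which no linearizing map takes $\mathcal K$ locally to a cone.

*Proof.* The lattice $Z_1$ contains pairwise disjoint positive unit vectors $e_1,e_2,\dots$; see [21, Thm. 26.10]. Let $a>0$ be small. By the open mapping theorem, there are $y_*$ and $w_j$ with
$$Ey_*=\Bigl(-a\sum_i2^{-i}e_i,\,0\Bigr),\qquad Ew_j=(a2^{1-j}e_j,0),\qquad|y_*|\le Ca,\qquad|w_j|\le Ca2^{-j}.$$
Both $y_*$ and $y_*+w_j/2$ belong to the convex set $P$, so $w_j\in T_P(y_*)$. On the other hand, $(E_1(y_*+w_j))^+=a2^{-j}e_j$, and therefore
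$$\operatorname{dist}(y_*+w_j,P)\ge a2^{-j}/|E_1|\ge|w_j|/C .$$
Suppose that a diffeomorphism $\Theta$ with $\Theta(0)=y_*$ and $\Theta'(0)=\mathrm{id}$ maps a cone locally onto $P$. This cone must be $T_P(y_*)$. Then $\Theta(w_j)=y_*+w_j+o(|w_j|)$ belongs to $P$ for large $j$, a contradiction. ∎

A definition by conic charts at every point can therefore produce only finite indices. With Definition 8.2, the Hessian nevertheless keeps its classical form.

**Proposition 8.4.** Let $\mathcal K$ have a generalized corner at $q$, let $S_q$ be as in Definition 8.2, and let $\mu$ be a multiplier. Then $L''(p,\mu)[v]=\mathbf L''[v,v]$ on the critical cone
$$\{v\in X : Av\in T_P(0),\ f'(p)v=0\},$$
and $L''(p,\mu)[v]=+\infty$ elsewhere.

*Proof.* Since $\mu\le0$ on $P$, we have $Q_\mu\ge0$, and $Q_\mu=+\infty$ outside $T_P(0)\cap\ker\mu$. For $w$ in this set we use the standard polyhedricity argument for lattices; compare [8, Sec. 3.2].

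The functional $\mu$ vanishes on $\ker E$, so $\mu=\lambda_1E_1+\lambda_2E_2$ with bounded $\lambda_1,\lambda_2$. As $\lambda_1\zeta\le0$ for all $\zeta\le z$, we have $\lambda_1\ge0$ and $\lambda_1z=0$. Write $w=\lim w_i$ with $w_i\in k_iP$ and $k_i>0$. From $0\le(E_1w_i)^+\le k_iz$ we infer $\lambda_1(E_1w)^+=0$.

The elements $d_j=(E_1w-jz)^+$ satisfy $0\le d_j\le(E_1w)^+$, and hence $\lambda_1d_j=0$. For $j\ge k_i$ they also satisfy $d_j\le(E_1(w-w_i))^+$, and hence $d_j\to0$. Choose $u_j\to0$ with $Eu_j=(d_j,0)$. Then $(w-u_j)/j\in P$ and $\mu(w-u_j)=0$, which shows $Q_\mu(w)=0$. ∎

Together with Proposition 5.1, this shows that $\mathbf L''$ is invariant on the critical cone at corners of any index. Theorem 6.2 then supplies the optimality conditions. For finite index, we recover the invariance result and the second-order theorems of [5].

## 9 Conclusion and Outlook

The second-order theory of manifold-valued constraints under (LICQ) does not depend on a corner structure. It holds for every closed subset of a Banach manifold, once the tangent space of the corner is replaced by the space of Definition 2.2 and the Hessian by (5.1). The resulting conditions determine the growth modulus exactly, and on Hilbert manifolds they can be expressed by $C^2$ Lagrangian functions.

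Our assumptions force the multiplier to be unique. For special sets, such as parabolically regular convex sets, weaker constraint qualifications are known to suffice [22]. Example 7.2 shows that this is not so in general. We do not know whether Proposition 7.3 has a counterpart for nonconvex sets.
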